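# Least-Squares Methods with Interval Targets for Optimal Stopping Problems under Enhanced Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter studies finite-state discounted optimal stopping with linear features. The standard projected Bellman equations are guaranteed to be accurate when the features fit one prescribed function: the optimal cost or the optimal continuation cost. We introduce a one-step operator whose fixed points are all the functions lying between these two, and extend to it the contraction theorem of Forootani, Tipaldi, Iervolino and Dey. Under their exploration condition and with their constant, the error is bounded by the distance from the feature subspace to this whole interval. The bound is never larger than the two earlier ones, and can vanish when both are positive. Deeper lookahead widens the interval by any given factor. With fixed lookahead, no polynomial-time method returning a parameter vector attains a fixed approximation factor for all widths, unless NP ⊆ BPP. A simulation-based algorithm converges with probability 1, and emphatic weights extend it to every exploration level in a reweighted norm. For bounded costs and parameters, an online variant has a finite-sample bound independent of the number of states.**

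***Index Terms*—Optimal stopping problem, approximate dynamic programming, projected Bellman equation, off-policy sampling.**

## I. Introduction

Optimal stopping problems ask when a Markov chain should be terminated so as to minimise an expected cost. Dynamic Programming (DP) solves them exactly, but is impractical on large state spaces. A common remedy is to project the Bellman equation onto the span of a few features and to solve the projected equation by simulation [4].

Two such equations are in use. Tsitsiklis and Van Roy [2] approximate the optimal continuation cost $C^*$ under on-policy sampling. Their method has a Least-Squares Policy Evaluation (LSPE) version [3], and its performance and finite-time behaviour are studied in [5], [6]. Forootani *et al.* [1] approximate the optimal cost $J^*$ and let the sampler leave the natural dynamics with probability at most $\beta$ per step. For a discount factor $\alpha$ and $\beta<1-\alpha^2$, their main theorem shows that the DP operator contracts with modulus $\bar\alpha=\alpha/\sqrt{1-\beta}$. The error is then at most $(1-\bar\alpha^2)^{-1/2}$ times the distance from $J^*$ to the feature subspace.

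For policy evaluation, larger exploration levels can be handled by reweighting the samples [7]–[9], and the least-squares approximation factor is known to be optimal up to constants in several settings [10]. In all these results, the features are compared with one fixed function.

A stopping problem requires less. Where stopping is optimal, any number above the stopping cost yields the correct value and the correct decision. This letter turns that freedom into a guarantee, with the following contributions.

(i) We extend the contraction theorem of [1] to an operator whose fixed points form the interval $[J^*,C^*]$. The resulting error bound has the same constant, but involves only the distance from the features to this interval (Section III).

(ii) We widen the interval by any factor $c$ using lookahead of depth roughly proportional to $c$. Unless NP ⊆ BPP, polynomial-time methods with a fixed approximation factor need the depth to grow with $c$ (Section IV).

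(iii) We give a convergent LSPE algorithm and, under boundedness assumptions, a finite-sample bound for an online variant (Section V).

Section VI gives an example and Section VII concludes.

Related freedoms have been used before. Longstaff and Schwartz [11] regress only on in-the-money paths. Gap-increasing operators [12] alter the values of non-optimal actions, and linear programs with separate state and action values [13] leave slack in those values. To our knowledge, the operator and the interval bounds below are new.

## II. Optimal Stopping Problems

Let $P=[p_{ij}]$ be a transition matrix on $\Omega=\{1,\dots,n\}$, let $g,G\in\mathbb R^n_+$ be the running and stopping costs, and let $0<\alpha<1$. A stopping time $\tau\le\infty$ has cost
$$J^\tau(i)=E\Big[\sum_{t<\tau}\alpha^tg(i_t)+\alpha^\tau G(i_\tau)\,\Big|\,i_0=i\Big],$$
with $\alpha^\infty=0$. Minima, products, squares and inequalities of vectors are componentwise. Define
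$$\sigma W=\min\{G,W\},\qquad \mathcal TJ=\sigma(g+\alpha PJ),\qquad \mathcal HW=g+\alpha P\sigma W. \tag{1}$$
The optimal cost $J^*\ge0$ is the unique fixed point of $\mathcal T$ [2], [4]. Put $C^*=g+\alpha PJ^*$ and $\Delta=C^*-J^*\ge0$. Note that $\Delta(i)>0$ implies $J^*(i)=G(i)$.

As in [1], states are sampled with
$$\bar P=(I-\mathcal B)P+\mathcal BQ,\qquad \mathcal B=\mathrm{diag}(\beta_i),\qquad \beta=\max_i\beta_i<1,$$
where $\beta_i\ge0$ and $Q$ is a transition matrix. We assume that $\bar P$ is irreducible, with steady-state vector $\bar\xi$. Throughout, $\nu$ is a positive probability vector satisfying
$$\alpha^2\nu'P\le\kappa^2\nu'\quad\text{for some }0<\kappa<1, \tag{2}$$
and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ are the $\nu$-weighted inner product and norm. Jensen's inequality gives
$$\|\alpha PJ\|^2\le\alpha^2\nu'P(J^2)\le\kappa^2\|J\|^2. \tag{3}$$

The next lemma is known; see [1], [4] for (a) and [8], [9] for (b).

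*Lemma 1:* Condition (2) holds in the following cases.

(a) $\beta<1-\alpha^2$, $\nu=\bar\xi$ and $\kappa=\bar\alpha$.

(b) $\beta<1$, $\alpha^2<\theta<1$, $\nu'=(1-\theta)\bar\xi'(I-\theta P)^{-1}$ and $\kappa=\alpha/\sqrt\theta$.

*Proof:* In case (a), $(1-\beta)\bar\xi'P\le\bar\xi'\bar P=\bar\xi'$. In case (b), $\theta\nu'P=\nu'-(1-\theta)\bar\xi'\le\nu'$. ■

The feature matrix $\Phi\in\mathbb R^{n\times m}$ has full column rank and rows $\phi(i)'$. Let $\Pi$ be the $\nu$-orthogonal projection onto its range. The equation $\Phi r=\Pi\mathcal T\Phi r$ of [1] and the equation $\Phi r=\Pi\mathcal H\Phi r$ of [2], [3] have the respective error bounds
$$\frac{\|J^*-\Pi J^*\|}{\sqrt{1-\kappa^2}}\qquad\text{and}\qquad\frac{\|C^*-\Pi C^*\|}{\sqrt{1-\kappa^2}}. \tag{4}$$
We compare with both, since the recursion displayed in [1, eq. (22)] samples $\mathcal H$.

## III. A Relaxed DP Operator for Optimal Stopping Problems

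For $c>0$, define an interval and its distance from the features:
$$\mathcal W_c=\{W:J^*\le W\le J^*+c\Delta\},\qquad \varepsilon_c=\min_{r\in\mathbb R^m,\;W\in\mathcal W_c}\|\Phi r-W\|. \tag{5}$$
Every $W\in\mathcal W_c$ satisfies $\sigma W=J^*$. Both $J^*$ and $C^*$ belong to $\mathcal W_1$, so
$$\varepsilon_1\le\min\{\|J^*-\Pi J^*\|,\ \|C^*-\Pi C^*\|\}. \tag{6}$$

We introduce the relaxed operator
$$\mathcal SW=\min\big\{\max\{G,W\},\ g+\alpha P\sigma W\big\}. \tag{7}$$
It moves $W(i)$ to the nearest point between $(\mathcal T\sigma W)(i)$ and $(\mathcal HW)(i)$. Like $\mathcal T$, it uses one expectation per state.

*Theorem 1:* The set of fixed points of $\mathcal S$ is $\mathcal W_1$. For all $W_1,W_2\in\mathbb R^n$,
$$\|\mathcal SW_1-\mathcal SW_2\|^2\le\|W_1-W_2\|^2-(1-\kappa^2)\|\sigma W_1-\sigma W_2\|^2. \tag{8}$$

*Proof:* The vector $W_1-W_2$ is the sum of $\max\{G,W_1\}-\max\{G,W_2\}$ and $\sigma W_1-\sigma W_2$. These two terms never have opposite signs, so the sum of their squares is at most $(W_1-W_2)^2$. Also, for real numbers,
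$$(\min\{a,b\}-\min\{a',b'\})^2\le(a-a')^2+(b-b')^2.$$
Hence, for arbitrary vectors $y_1,y_2$ and $S_l=\min\{\max\{G,W_l\},y_l\}$, we have componentwise
$$(S_1-S_2)^2\le(W_1-W_2)^2-(\sigma W_1-\sigma W_2)^2+(y_1-y_2)^2. \tag{9}$$
Taking $y_l=\mathcal HW_l$, summing against $\nu$ and using (3) gives (8).

Next, $\sigma\mathcal SW=\mathcal T\sigma W$. If $\mathcal SW=W$, it follows that $\sigma W=J^*$, and then $J^*\le W\le\mathcal HW=C^*$.

Conversely, let $W\in\mathcal W_1$, so that $\mathcal HW=C^*$. Where $\Delta=0$ we have $W=C^*$. Where $\Delta>0$ we have $G\le W\le C^*$. In both cases $\mathcal SW=W$. ■

On the set $\{W\le G\}$, which contains the range of $\mathcal T$, we have $\mathcal S=\mathcal T$. There, under Lemma 1(a), inequality (8) is exactly the contraction of [1, Th. 1].

We now consider the relaxed projected equation
$$\Phi r=\Pi\mathcal S(\Phi r). \tag{10}$$

*Theorem 2:* Equation (10) has a solution. All solutions give the same cost approximation $\tilde J=\sigma\Phi r$, and
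$$\|\tilde J-J^*\|\le\frac{\varepsilon_1}{\sqrt{1-\kappa^2}}. \tag{11}$$

*Proof:* Since $G\ge0$, we have $|\mathcal SW|\le|\mathcal HW|$ and $|\sigma W|\le|W|$. Therefore
$$\|\mathcal SW\|\le\|g\|+\kappa\|W\|. \tag{12}$$
So the continuous map $\Pi\mathcal S$ sends the ball of radius $\|g\|/(1-\kappa)$ in the feature subspace into itself. Brouwer's theorem gives a fixed point. Two fixed points satisfy $\|W_1-W_2\|\le\|\mathcal SW_1-\mathcal SW_2\|$, so (8) forces $\sigma W_1=\sigma W_2$.

Let $W=\Phi r$ solve (10) and put $\rho=W-\mathcal SW$. Choose $r^\circ$ and $W^*\in\mathcal W_1$ attaining $\varepsilon_1$. Since $\rho$ is orthogonal to the features,
$$\langle\rho,W-W^*\rangle=\langle\rho,\Phi r^\circ-W^*\rangle\le\varepsilon_1\|\rho\|.$$
Consequently,
$$\|W-W^*\|^2-\|\mathcal SW-W^*\|^2=2\langle\rho,W-W^*\rangle-\|\rho\|^2\le\varepsilon_1^2-(\|\rho\|-\varepsilon_1)^2. \tag{13}$$
By Theorem 1, the left side is at least $(1-\kappa^2)\|\tilde J-J^*\|^2$. ■

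By (6), the bound (11) is at most the smaller of the two bounds in (4). The comparison function $W^*$ may sit at a different position of the interval in each state, and the method does not need to know it. This compares guarantees: we do not claim that $\tilde J$ is more accurate on every instance.

The same distance controls the cost of the induced stopping rule. For on-policy sampling and the distance to $C^*$, bounds of this kind appear in [2], [5].

*Corollary 1:* Let $y=g+\alpha P\tilde J$ and $\tilde\tau=\min\{t:G(i_t)\le y(i_t)\}$. Then
$$\|J^{\tilde\tau}-J^*\|\le\frac{5\,\varepsilon_1}{2(1-\kappa)}.$$

*Proof:* Keep the notation of the previous proof and put
$$e=\tilde J-J^*,\qquad u=\Delta\,1_{\{y<G\}},\qquad v=(G-J^*)1_{\{y\ge G\}}.$$
Since $g=J^*+\Delta-\alpha PJ^*$, telescoping gives
$$0\le J^{\tilde\tau}(i)-J^*(i)=E\Big[\sum_{t<\tilde\tau}\alpha^tu(i_t)+\alpha^{\tilde\tau}v(i_{\tilde\tau})\,\Big|\,i_0=i\Big].$$
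The first part is at most $\sum_t(\alpha P)^tu$. By Jensen's inequality, the square of the second part is at most $\sum_t\alpha^{2t}P^t(v^2)$. Where $v>0$ we have $J^*=C^*$, so $v\le|y-C^*|=|\alpha Pe|$. With $x=\sqrt{1-\kappa^2}\,\|e\|$, conditions (2) and (3) give
$$\|J^{\tilde\tau}-J^*\|\le\frac{\|u\|}{1-\kappa}+\frac{\kappa\|e\|}{\sqrt{1-\kappa^2}}\le\frac{\|u\|+x/2}{1-\kappa}. \tag{14}$$

Let $D\ge0$ be the right side minus the left side of (9) for the pairs $(W,y)$ and $(W^*,C^*)$. By (3) and (13),
$$\|\sqrt D\|^2+x^2+(\|\rho\|-\varepsilon_1)^2\le\varepsilon_1^2. \tag{15}$$

Consider a state with $u>0$. There $J^*=G$ and $\mathcal SW=y$. Put $w=\max\{W-G,0\}$, $w^*=W^*-G\in[0,\Delta]$ and $z=G-y>0$. Then
$$D\ge(w-w^*)^2+(z+\Delta)^2-(z+w^*)^2\ge w^2-2ww^*+\Delta^2\ge(\Delta-w)^2.$$
Also $w\le|\rho|$, because $\rho=w+z$ when $w>0$. Thus $u\le|\rho|+\sqrt D$ at every state. By the Cauchy–Schwarz inequality and (15),
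$$\|u\|+x/2\le\varepsilon_1+(\|\rho\|-\varepsilon_1)+\|\sqrt D\|+x/2\le\tfrac52\varepsilon_1.$$
Substituting in (14) completes the proof. ■

Although $\Pi\mathcal S$ need not be a strict contraction, Projected Value Iteration (PVI) still converges, even with vanishing errors.

*Lemma 2:* Let $W_k$ be a bounded sequence in the feature subspace with $W_{k+1}-\Pi\mathcal SW_k\to0$. Then $\sigma W_k\to\tilde J$.

*Proof:* Let $\mathcal Z$ be the set of fixed points of $\Pi\mathcal S$. It is nonempty and, by (12), compact.

Take $W^\circ\in\mathcal Z$ and $W$ in the feature subspace. By (8), $\|\Pi\mathcal SW-W^\circ\|\le\|W-W^\circ\|$. Suppose that equality holds. Then $\sigma W=\sigma W^\circ$, so $\mathcal HW=\mathcal HW^\circ$. By (7), each component of $\mathcal SW-\mathcal SW^\circ$ lies between $0$ and the corresponding component of $W-W^\circ$. Equality of the norms forces $\mathcal SW-\mathcal SW^\circ=W-W^\circ$, and projecting gives $W\in\mathcal Z$. Hence
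$$\mathrm{dist}(\Pi\mathcal SW,\mathcal Z)<\mathrm{dist}(W,\mathcal Z)\qquad\text{for }W\notin\mathcal Z.$$

Let $\ell=\limsup_k\mathrm{dist}(W_k,\mathcal Z)$. Choose a subsequence along which $\mathrm{dist}(W_{k+1},\mathcal Z)\to\ell$ and $W_k\to W$. Then $\mathrm{dist}(\Pi\mathcal SW,\mathcal Z)=\ell\ge\mathrm{dist}(W,\mathcal Z)$. So $W\in\mathcal Z$ and $\ell=0$. The claim follows because $\sigma=\tilde J$ on $\mathcal Z$. ■

For exact PVI, telescoping (8) also gives
$$(1-\kappa^2)\sum_{k\ge0}\|\sigma W_k-\tilde J\|^2\le\mathrm{dist}(W_0,\mathcal Z)^2.$$
Unlike [1], we do not claim a geometric rate.

## IV. Wider Intervals Through Lookahead

As $c$ grows, $\varepsilon_c$ decreases. In the limit, the features pay nothing at a state with $\Delta(i)>0$ as long as $\phi(i)'r\ge G(i)$. This section shows how to attain $\varepsilon_c$, and why doing so requires lookahead.

### A. An Equation for Every Width

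Fix $c>0$ and a depth $d\ge1$. Given $W$, set $U_0=\sigma W$ and
$$U_{l+1}=\sigma\Big(\frac{2\sigma W-W+c(g+\alpha PU_l)}{1+c}\Big),\qquad \rho_{c,d}(W)=\sigma W-U_d. \tag{16}$$
Component $i$ of $\rho_{c,d}(W)$ involves only states within $d$ transitions of $i$. The construction is a truncated Douglas–Rachford step [14] in which the constraint $J\le G$ is placed in both operators. See [15] for the link between proximal steps and multistep methods. Put
$$\lambda=\frac{\kappa c}{1+c},\qquad p=c(1-\kappa),\qquad \eta=\frac{(1+c)\lambda^d}{(1-\lambda^d)\sqrt p},\qquad K_c^2=1+\frac1{2p}.$$

*Theorem 3:* If $\eta<1$, the equation $\Pi\rho_{c,d}(\Phi r)=0$ has a solution, and every solution satisfies
$$\|\sigma\Phi r-J^*\|\le\frac{K_c}{1-\eta}\,\varepsilon_c. \tag{17}$$
For any $\eta_0\in(0,1)$, we have $\eta\le\eta_0$ whenever $d\ge(1+c)\ln\big(1+(1+c)/(\eta_0\sqrt p)\big)$.

*Proof:* Take any $W\in\mathbb R^n$ and $W^*\in\mathcal W_c$. Write
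$$J=\sigma W,\qquad \rho=\rho_{c,d}(W),\qquad e=J-J^*,\qquad f=U_d-J^*=e-\rho.$$

By (3), the map $U_l\mapsto U_{l+1}$ is a contraction with modulus $\lambda$. Its fixed point $U_\infty$ satisfies
$$\|J-U_\infty\|\le\frac{\|\rho\|}{1-\lambda^d},\qquad \|U_d-U_{d-1}\|\le2\lambda^{d-1}\|J-U_\infty\|.$$
So the truncation error $Z=c\alpha P(U_{d-1}-U_d)$ obeys $\|Z\|\le2\eta\sqrt p\,\|\rho\|$.

Put $X=W-J$, $X^*=W^*-J^*$ and $Y^*=c\Delta-X^*$, all of which are nonnegative. By (16), there is $Y\ge0$ with $Y(G-U_d)=0$ and
$$(1+c)U_d+Y=J-X+c(g+\alpha PU_d)+Z.$$
By the definition of $\Delta$,
$$(1+c)J^*+Y^*=J^*-X^*+c(g+\alpha PJ^*).$$
Subtracting gives
$$c(I-\alpha P)f+(Y-Y^*)+(X-X^*)=\rho+Z. \tag{18}$$

We also have $X(G-J)=X^*(G-J^*)=Y^*(G-J^*)=0$. Since $J$, $J^*$ and $U_d$ are at most $G$, these relations imply $\langle X-X^*,e\rangle\ge0$ and $\langle Y-Y^*,f\rangle\ge0$. Using $W-W^*=e+X-X^*$, then (18) and (3), we obtain
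$$\begin{aligned}
\langle\rho,W-W^*\rangle&=\|\rho\|^2+\langle f,\rho-(X-X^*)\rangle+\langle e,X-X^*\rangle\\
&\ge\|\rho\|^2+\langle f,c(I-\alpha P)f-Z\rangle\\
&\ge\|\rho\|^2+p\|f\|^2-2\eta\sqrt p\,\|f\|\|\rho\|\\
&\ge(1-\eta)\big(\|\rho\|^2+p\|f\|^2\big).
\end{aligned} \tag{19}$$
By Cauchy–Schwarz, $\|e\|^2\le K_c^2(\|\rho\|^2+2p\|f\|^2)$. Hence
$$2\langle\rho,W-W^*\rangle\ge(1-\eta)\big(\|\rho\|^2+\|e\|^2/K_c^2\big). \tag{20}$$

Now let $r^\circ$ and $W^*$ attain $\varepsilon_c$. At a solution, the left side of (20) is at most
$$2\varepsilon_c\|\rho\|\le(1-\eta)\|\rho\|^2+\varepsilon_c^2/(1-\eta).$$
This proves (17).

For existence, note that $J=J^*+f+\rho$, and that (18) gives $0\le X\le c\Delta+\rho+Z-c(I-\alpha P)f$. Thus $\|W\|\to\infty$ forces $\|\rho\|+\|f\|\to\infty$. For $W$ in the feature subspace, (19) yields
$$\langle\Pi\rho,W-\Phi r^\circ\rangle\ge(1-\eta)(\|\rho\|^2+p\|f\|^2)-\varepsilon_c\|\rho\|.$$
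This is positive on a large sphere centred at $\Phi r^\circ$. By Brouwer's theorem, the continuous field $\Pi\rho_{c,d}$ vanishes inside that sphere.

The last assertion follows from $\lambda\le\exp(-1/(1+c))$. ■

The work needed to evaluate (16) at one state does not depend on $n$ when the rows of $P$ have boundedly many nonzero entries. It can be exponential in $d$.

### B. Necessity of Lookahead

Call a randomised algorithm *$d$-local* if it accesses the problem only through independent draws from $\bar\xi$. For each draw it sees the states reachable within $d$ transitions of $P$, with their names, features, costs and connecting probabilities. It is also given $m$, $n$ and an accuracy $\delta$, and it returns a vector $r$.

*Theorem 4:* Fix a rational $\alpha\in(0,1)$, a level $0<\beta<1-\alpha^2$, a depth $d$ and a factor $K\ge1$. Let $\nu=\bar\xi$. There is a width $c$ with the following property. Unless NP ⊆ BPP, no $d$-local algorithm running in time polynomial in $m$, $\log n$ and $1/\delta$ achieves
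$$\|\sigma\Phi r-J^*\|\le K\varepsilon_c+\delta$$
with probability at least $2/3$ on every instance. This holds even for deterministic transitions and uniformly bounded costs and features.

We use the following result of [16]: for every $q\ge3$ and $\epsilon>0$, it is NP-hard to approximate minimum vertex cover in $q$-uniform hypergraphs within a factor $q-1-\epsilon$. Encoding a covering problem in a clipped linear fit follows [17].

*Proof:* Put $h=2\alpha^{-(d+1)}$, $q=\lceil4+2K^2(d+1)h^2\rceil$ and $c=3q$. Let $(\mathcal V,\mathcal E)$ be a $q$-uniform hypergraph with a minimum cover $A$ of size $s\ge1$. Put $n_0=(2d+2)(|\mathcal V|+|\mathcal E|)$.

1) *The instance.* For each vertex and each edge, create $2^{n_0}$ copies of a deterministic cycle with positions $0,\dots,2d+1$. Name the states by a uniformly random permutation. Take $Q$ uniform and $\mathcal B=\beta I$, so that $\bar\xi$ is uniform. The parameters are $r_0$ and $(r_v)_{v\in\mathcal V}$. With $a=1_{\{v\in A\}}$, the data are as follows.

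| Cycle | Position $l$ | $\Phi r$ | $g$ | $G$ | $J^*$ |
|---|---|---|---|---|---|
| vertex $v$ | $0$ | $r_v$ | $1-\alpha$ | $2$ | $1+a$ |
| vertex $v$ | $1,\dots,d$ | $r_0$ | $1-\alpha$ | $1+h$ | $1+\alpha^{d+1-l}ha$ |
| vertex $v$ | $d+1$ | $r_0$ | $1+h$ | $1+ha$ | $1+ha$ |
| edge $F$ | $0$ | $\frac1q\sum_{v\in F}r_v$ | $4$ | $3$ | $3$ |
| either | all others | $r_0$ | $1$ | $1$ | $1$ |

The last column follows by backward recursion from the states with $g\ge G$, where stopping is optimal. At position $0$, we have $\Delta=a$ for a vertex and $\Delta=1+\alpha$ for an edge.

Take $r_0=1$, $r_v=3q$ for $v\in A$, and $r_v=1$ otherwise. This $\Phi r$ violates the constraints of $\mathcal W_c$ only at positions $1,\dots,d+1$ of the cycles with $v\in A$, and there by at most $h$. Hence
$$n_0\varepsilon_c^2\le(d+1)h^2s.$$

2) *Decoding.* Given $r$, form a cover $A_r$ from $\{v:r_v\ge2\}$ by adding one vertex of each edge that this set misses. Each vertex outside $A$ with $r_v\ge2$, and each missed edge, has error at least $1$ at position $0$. Thus
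$$|A_r|\le s+n_0\|\sigma\Phi r-J^*\|^2.$$
If the algorithm succeeds with $\delta=1/n_0$, then
$$|A_r|\le s+2K^2(d+1)h^2s+1\le(q-2)s.$$

3) *Simulating the draws.* The algorithm makes polynomially many draws in $n_0$. With probability $1-o(1)$, they fall in distinct copies. Up to $o(1)$ in total variation, it therefore sees independent windows of $d+1$ consecutive positions, carrying fresh random names.

No window contains both position $0$, which identifies $v$, and position $d+1$, which reveals $a$. So the law of the windows depends on $A$ only through $s$, and they can be generated efficiently once $s$ is given.

Run the algorithm, within its time bound, for each candidate $s\in\{1,\dots,|\mathcal V|\}$, and keep the smallest cover found. With probability at least $2/3-o(1)$, this approximates the optimum within $q-2$. By [16], NP ⊆ BPP. ■

## V. The LSPE Based Algorithm

Generate a trajectory $i_0,i_1,\dots$ with $\bar P$. At each time, also draw an independent successor $j_t$ from row $i_t$ of $P$. Let $\hat P_k$ be the empirical transition matrix of the pairs $(i_t,j_t)$, $t\le k$, with arbitrary probability vectors as unvisited rows. Let $\hat{\mathcal S}_k$ be (7) with $\hat P_k$ in place of $P$. The update is
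$$r_{k+1}\in\arg\min_r\sum_{t=0}^k\omega_t\Big(\phi(i_t)'r-(\hat{\mathcal S}_k\Phi r_k)(i_t)\Big)^2. \tag{21}$$

In case (a) of Lemma 1, take $\omega_t=1$. In case (b), take the emphatic weights of [7], [8]:
$$\omega_0=1,\qquad\omega_{t+1}=1+\theta\chi_t\omega_t.$$
Here $\chi_t=1/(1-\beta_{i_t})$ if the step from $i_t$ used $P$, and $\chi_t=0$ if it used $Q$.

### A. Convergence Analysis

*Theorem 5:* In both cases of Lemma 1, $\sigma\Phi r_k\to\tilde J$ with probability 1, where $\tilde J$ is defined by (10) for the corresponding $\nu$.

*Proof:* Every state is visited infinitely often, so $\hat P_k\to P$ almost surely. We claim that the normalised weights
$$\hat\nu_{k,i}=\frac{\sum_{t\le k}\omega_t1_{\{i_t=i\}}}{\sum_{t\le k}\omega_t}$$
converge to $\nu_i$. In case (a) this is the ergodic theorem.

In case (b), consider the two-sided stationary version of the ergodic process $(i_t,\chi_t)$. Put $\omega_t^\circ=\sum_{l\ge0}\theta^l\chi_{t-l}\cdots\chi_{t-1}$. Given the past and $i_t=i$, the mean of $\chi_t1_{\{i_{t+1}=j\}}$ is $p_{ij}$. Therefore
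$$E[\omega_0^\circ1_{\{i_0=i\}}]=\sum_{l\ge0}\theta^l(\bar\xi'P^l)_i=\frac{\nu_i}{1-\theta}.$$
Moreover, $\omega_t^\circ-\omega_t=\theta^t\chi_0\cdots\chi_{t-1}(\omega_0^\circ-1)$. This tends to $0$ almost surely, because $\theta^t\chi_0\cdots\chi_{t-1}$ has the summable mean $\theta^t$. Birkhoff's theorem proves the claim for a stationary start. It then holds for every initial state, since $\bar\xi>0$.

The empirical projections thus converge to $\Pi$. Writing $W_k=\Phi r_k$, we get, for large $k$,
$$\|W_{k+1}-\Pi\mathcal SW_k\|\le\delta_k(1+\|W_k\|),\qquad\delta_k\to0.$$
By (12), the sequence $W_k$ is bounded. Lemma 2 now applies. ■

In case (b), the bound (11) holds for every $\beta<1$, with both the error and $\varepsilon_1$ measured in the reweighted norm.

### B. Finite-Sample Analysis

Theorem 5 relies on revisiting states. To avoid this, we apply the online Newton step of [18] to our residuals.

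Let $\mathcal R\subset\mathbb R^m$ be compact and convex, with Euclidean diameter $R>0$. Assume that $|\phi(i)|_2\le L$, $G(i)\le B$ and $|\phi(i)'r|\le B$ for all $i$ and all $r\in\mathcal R$. Let $\varepsilon_{c,\mathcal R}$ be the distance (5) with $r$ restricted to $\mathcal R$.

At time $t$, put $W_t=\Phi r_t$ and draw $i_t$ independently from $\nu$. Form a residual $\hat\rho_t$ in one of two ways.

1) *One step, sampled.* Draw $M\ge2$ independent successors of $i_t$. Let $\hat y_t$ be $g(i_t)$ plus $\alpha$ times the average of $\sigma W_t$ over them, and set
$$\hat\rho_t=W_t(i_t)-\min\{\max\{G(i_t),W_t(i_t)\},\hat y_t\}.$$
Here $c=1$ and $(a_1,a_2,a_3)=\big(1,\ 1-\kappa^2,\ B^2/(4(M-1))\big)$.

2) *Lookahead, exact.* Set $\hat\rho_t=\rho_{c,d}(W_t)(i_t)$, where $\eta<1$. Here $(a_1,a_2,a_3)=\big(1-\eta,\ (1-\eta)/K_c^2,\ 0\big)$.

Fix $0<\zeta<a_1$ and $\gamma=\zeta/(4B^2)$. Starting from $r_1\in\mathcal R$ and $A_0=(\gamma R)^{-2}I$, update
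$$v_t=\hat\rho_t\phi(i_t),\qquad A_t=A_{t-1}+v_tv_t',\qquad r_{t+1}=\arg\min_{r\in\mathcal R}\big|r-r_t+\gamma^{-1}A_t^{-1}v_t\big|_{A_t},$$
where $|x|_A^2=x'Ax$.

*Theorem 6:* Let $\hat r$ be chosen uniformly from $r_1,\dots,r_N$. Under the assumptions above,
$$a_2\,E\|\sigma\Phi\hat r-J^*\|^2\le\frac{\varepsilon_{c,\mathcal R}^2}{a_1-\zeta}+a_3+\frac{\Gamma}{N},\qquad \Gamma=\frac{4B^2}{\zeta}\Big(1+m\ln\Big(1+\frac{NL^2R^2}{4mB^2}\Big)\Big).$$

*Proof:* Let $r^\circ\in\mathcal R$ and $W^*\in\mathcal W_c$ attain $\varepsilon_{c,\mathcal R}$, and put $e_t=\sigma W_t-J^*$. We first show that, conditionally on the past,
$$2E[\hat\rho_t(W_t-W^*)(i_t)]\ge a_1E\hat\rho_t^2+a_2\|e_t\|^2-a_3. \tag{22}$$
For the second residual, this is (20). For the first, (9) gives
$$2\hat\rho_t(W_t-W^*)(i_t)\ge\hat\rho_t^2+e_t(i_t)^2-(\hat y_t-C^*(i_t))^2.$$
Let $\mathrm{Var}_i$ denote variance under row $i$ of $P$. Since $\sigma W_t=e_t+J^*$,
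$$\mathrm{Var}_i(\sigma W_t)\le M\,\mathrm{Var}_i(e_t)+\tfrac{M}{M-1}\mathrm{Var}_i(J^*).$$
Also $\mathrm{Var}_i(J^*)\le B^2/4$. Given $i_t=i$, it follows that
$$E(\hat y_t-C^*(i))^2=\alpha^2(Pe_t)(i)^2+\frac{\alpha^2}{M}\mathrm{Var}_i(\sigma W_t)\le\alpha^2(P(e_t^2))(i)+a_3.$$
Averaging over $i$ and using (2) proves (22).

In both cases $|\hat\rho_t|\le2B$. Indeed, the first target lies in $[-B,B]$. So does every $U_l$, by induction, because $2\sigma W_t-W_t\ge-B$.

The projection onto $\mathcal R$ is nonexpansive in $|\cdot|_{A_t}$. Hence
$$|r_{t+1}-r^\circ|^2_{A_t}\le|r_t-r^\circ|^2_{A_t}-2\gamma^{-1}v_t'(r_t-r^\circ)+\gamma^{-2}v_t'A_t^{-1}v_t.$$
Multiplying by $\gamma$ and summing gives
$$2\sum_tv_t'(r_t-r^\circ)\le\gamma\sum_t\big(v_t'(r_t-r^\circ)\big)^2+\gamma^{-1}\Big(1+\sum_tv_t'A_t^{-1}v_t\Big).$$
The first term on the right is at most $\zeta\sum_t\hat\rho_t^2$. The second is at most $\Gamma$, because
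$$\sum_tv_t'A_t^{-1}v_t\le\ln\frac{\det A_N}{\det A_0}\le m\ln\Big(1+\frac{4B^2L^2\gamma^2R^2N}{m}\Big).$$

Put $z_t=(\Phi r^\circ-W^*)(i_t)$ and use $2\hat\rho_tz_t\le(a_1-\zeta)\hat\rho_t^2+z_t^2/(a_1-\zeta)$. We obtain
$$2\sum_t\hat\rho_t(W_t-W^*)(i_t)\le a_1\sum_t\hat\rho_t^2+\frac{\sum_tz_t^2}{a_1-\zeta}+\Gamma.$$
Taking expectations, applying (22) and dividing by $N$ completes the proof. ■

The bound involves neither $n$ nor the smallest eigenvalue of the feature covariance. Unlike the single-transition analysis in [6], the sampled version needs several successors per state. With $\nu=\bar\xi$, the lookahead version is $d$-local in the sense of Theorem 4.

## VI. An Illustrative Example

Take three states, $\alpha=0.95$ and $P=(16I+\mathbf 1\mathbf 1')/19$. Let $Q$ be uniform and $\beta_i=0.05$. Then $\bar\xi$ is uniform and Lemma 1(a) applies. The costs are $g=(10,24,188)'$ and $G=(140,90,10)'$. Since $\alpha P=0.8I+0.05\,\mathbf 1\mathbf 1'$, substitution shows that
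$$J^*=(100,90,10)',\qquad C^*=(100,106,206)'.$$

We use the single feature $\Phi=\mathbf 1$. Its distances to $J^*$ and $C^*$ are about $40.3$ and $48.6$, and no convex combination of $J^*$ and $C^*$ is constant. However, $100\cdot\mathbf 1\in\mathcal W_1$, so $\varepsilon_1=0$.

The table lists the exact solution of each projected equation and the cost of the rule that stops when $G(i)\le r$.

| Equation | $r$ | $\sigma\Phi r$ | Stopping set | Cost of the rule |
|---|---|---|---|---|
| $\Pi\mathcal T$ [1] | $40$ | $(40,40,10)$ | $\{3\}$ | $(140,210,10)$ |
| $\Pi\mathcal H$ [2], [3] | $150$ | $(140,90,10)$ | $\{1,2,3\}$ | $(140,90,10)$ |
| $\Pi\mathcal S$, eq. (10) | $100$ | $(100,90,10)$ | $\{2,3\}$ | $(100,90,10)$ |

The first method stops too late, because it fits the small stopping cost at state 3. The second stops too early, because it fits the large continuation cost there. The relaxed equation recovers the optimal cost and the optimal rule with the same feature and the same sampling distribution.

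## VII. Conclusion

This letter has extended the enhanced exploration contraction theorem of [1] to an operator with an interval of fixed points. The projected equation retains the known constant, while the features need only approach some function between the optimal cost and the optimal continuation cost. Lookahead widens this interval, and a hardness result shows that polynomial-time methods cannot widen it indefinitely at a fixed depth and approximation factor, unless NP ⊆ BPP. It remains open whether wide intervals can be attained from simulated transitions at a cost polynomial in the width.
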